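# THE CODIMENSION THRESHOLD FOR INCREMENTAL TRAINING OF WASSERSTEIN GENERATOR MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Incremental training builds a mixture of generators by fitting each new generator to a signed residual and then freezing it. Its convergence theory needs a smooth loss, whereas the Wasserstein loss used in practice is not smooth. We show that convergence under this loss is governed by the latent dimension $k$ and the data dimension $d\ge2$. If $k\le d-2$, equal weights reach the optimal error over the convex hull of any class of uniformly Lipschitz generators. If $k=d-1$, equal weights can fail even when the optimization error vanishes, but the weights $1/n$ always succeed. If $k\ge d$, there is a class on which all weights fail. For regular data and $k\le d-3$, the incremental mixture is, at every size $n$, within a constant factor of the best jointly trained mixture of $n$ nondegenerate generators.

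## 1 INTRODUCTION

A generator sends a latent variable in $\mathbb R^k$ through a network. Varying the parameters gives a set $\Pi$ of distributions, the range of the generator. This set is rarely convex, so a mixture of generators can be much closer to the data distribution $\rho$ than any single one.

The paper *Incremental Training of Multi-Generative Adversarial Networks* [IT] builds such a mixture without retraining. With equal weights, its $n$-th generator is fitted to the signed target $n\rho-\sum_{i<n}p_i$. The algorithm is stated for any distance and is run with a Wasserstein GAN, but convergence is proved only for a Hilbert norm. Three questions remain:

1. Does the algorithm reach the optimum over $\operatorname{CONV}\Pi$ under the Wasserstein loss?
2. How much is lost by never retraining?
3. Can better weights help, as [IT] asks in its last section?

The first question looks unpromising, since greedy convex approximation is known to fail for nonsmooth norms. We show that a low latent dimension supplies the missing smoothness. After $n$ rounds the mixture lies on $n$ sheets of dimension $k$, so most of the data must be transported a distance of order at least $n^{-1/(d-k)}$. The cost $|x-y|$ is smooth away from $x=y$, and the loss turns out to behave smoothly for steps much smaller than this distance. Equal weights take steps of size $1/n$, which is small enough exactly when $d-k\ge2$.

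Our contributions are the following.

- For $k\le d-2$, we prove that equal weights converge to the optimum over $\operatorname{CONV}\Pi$. The data need not be realizable, and we make no weak-learning assumption (Theorem 1).
- We prove that the threshold is sharp. For $k=d-1$, equal weights can fail while harmonic weights always converge. For $k\ge d$, no choice of weights works for every range (Theorems 1 and 3).
- For $k\le d-3$ and nondegenerate generators, we obtain the optimal rate $n^{-1/(d-k)}$. Retraining all generators and optimizing all weights therefore gains at most a constant factor. For $k=d-2$ it gains at most $O(\log^2 n)$ (Theorem 2 and Corollary 1).
- We extend the rates to targets that change in every round (Corollary 2).

As in [IT], we work with the population loss and assume that each single-generator problem is solved up to a tolerance.

### 1.1 RELATED WORKS

#### 1.1.1 GREEDY MIXTURES

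Greedy convex approximation in Hilbert space goes back to Jones (1992) and Barron (1993). Donahue et al. (1997) extend it to uniformly smooth Banach spaces and show that it can fail without smoothness. Li & Barron (1999) treat the KL divergence. AdaGAN (Tolstikhin et al., 2017) treats $f$-divergences, assuming optimal updates or weak learnability. For transport losses, Luise et al. (2019) obtain a convergent Frank–Wolfe method after entropic smoothing. None of these results covers the unregularized Wasserstein norm.

#### 1.1.2 OPTIMAL TRANSPORT

The rate $n^{-1/d}$ is known for certain greedily chosen *points*. Luschgy & Pagès (2015) recompute all weights at each step, and Brown & Steinerberger (2020) minimize a Green energy in dimension $d\ge3$. Steinerberger (2022) studies greedy $W_2$ minimization on an interval. These methods may place an atom anywhere. Our components are extended objects from a prescribed class, which may be unable to make any local correction.

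Our main tool is a stability estimate for nearly optimal discriminators, that is, Kantorovich potentials. Delalande & Mérigot (2021) prove stability for the quadratic cost. Ford (2026) proves uniqueness and quantitative uniqueness for differentiable costs, which excludes $|x-y|$. For the latter cost uniqueness is false in general. We borrow the classical device of summing optimality inequalities along a chain, which is due to Rockafellar and is also used by Ford. We also use dyadic chaining as in Dudley (1969), and the standard volume argument for quantization lower bounds.

## 2 PRELIMINARIES

All distributions live on $\mathbb R^D$ and have a finite first moment. Write $\nu(g)=\int g\,d\nu$. For a signed measure of total mass zero, set

$$\|\nu\|=\sup\{\nu(g): g\text{ is 1-Lipschitz}\},\qquad W(p,q)=\|p-q\|.$$

This is the loss of a Wasserstein GAN (Arjovsky et al., 2017). The supremum is attained, and a maximizer is an *optimal discriminator*. By Kantorovich–Rubinstein duality (Villani, 2009, Chapter 5), $W(p,q)$ is the minimum of $E|X-Y|$ over couplings of $p$ and $q$. An optimal coupling and an optimal discriminator $f$ for $p-q$ satisfy $f(X)-f(Y)=|X-Y|$ almost surely.

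**Definition 1.** A distribution is *$d$-dimensional* if it has the same null sets as the volume measure of a connected $d$-dimensional $C^2$ submanifold $M\subset\mathbb R^D$ without boundary.

The manifold need not be closed or bounded. Gaussian mixtures and the uniform distribution on a cube are examples.

For rates we need a quantitative version. A *chart* is an injective $C^2$ immersion $\varphi:[0,1]^d\to\mathbb R^D$. Every chart is bi-Lipschitz.

**Definition 2.** Fix $K\ge1$ and finitely many charts $\varphi_a$. Assume that the graph joining two charts when their images overlap in positive $d$-dimensional volume is connected. Let $\sigma_a$ be the image of Lebesgue measure under $\varphi_a$. A distribution $\rho$ is *regular* if

$$K^{-1}\sum_a\sigma_a\le\rho\le K\sum_a\sigma_a .$$

This covers densities bounded above and below on a cube or on a compact connected manifold. Averages of regular distributions are regular.

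### 2.1 GENERATOR GROUP

Fix a latent variable $Z\in\mathbb R^k$, $k\ge1$, with all moments finite. A *$k$-dimensional range* is any nonempty set $\Pi$ of laws of variables $G(Z)$, where the maps $G:\mathbb R^k\to\mathbb R^D$ have a common Lipschitz constant $L$. Let $\operatorname{CONV}\Pi$ be the set of finite mixtures of its members, and put

$$\Delta=\Delta(\rho)=\inf_{q\in\operatorname{CONV}\Pi}W(q,\rho).$$

For generators $p_i\in\Pi$ with weights $\omega_i>0$, write

$$\Phi_n=\sum_{i\le n}\omega_i,\qquad T_n=\frac1{\Phi_n}\sum_{i\le n}\omega_ip_i,\qquad e_n=\Phi_n(T_n-\rho).$$

Always $W(T_n,\rho)\ge\Delta$. For $A\ge1$, the *nondegenerate* generators are

$$\Pi_A=\{p\in\Pi:\ p(B(x,t))\le At^k\text{ for all }x\text{ and }t>0\}.$$

For example, a piecewise affine network lies in some $\Pi_A$ if $Z$ has a bounded density and each of the finitely many pieces has rank $k$.

The letter $C$ denotes constants that depend only on the charts, $K$, $L$ and the law of $Z$.

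## 3 THE INCREMENTAL TRAINING FRAMEWORK

We study the algorithm of [IT] with the Wasserstein loss.

---

**Algorithm 1** Incremental Wasserstein Training

**Input:** $\rho$, weights $\omega_n>0$, tolerances $\epsilon_n\ge0$.

**For** $n=1,2,\dots$:

1. Set $p_{target}=\big(\Phi_n\rho-\sum_{i<n}\omega_ip_i\big)/\omega_n$.
2. Choose $p_n\in\Pi$ with $\|p_n-p_{target}\|\le\inf_{p\in\Pi}\|p-p_{target}\|+\epsilon_n$.

---

Any sequence produced in this way is a *run*. Write $\bar\epsilon_n=\Phi_n^{-1}\sum_{i\le n}\omega_i\epsilon_i$.

### 3.1 MARGINAL COST AT EACH ROUND

For distributions $\mu,\nu,\rho$ and $N>0$, define the marginal cost

$$\mathcal M=\inf_{p\in\Pi}\|N(\mu-\nu)+p-\rho\|-N\|\mu-\nu\|.$$

Let $\mathcal M_n$ be its value at $\mu=T_n$, $\nu=\rho$ and $N=\Phi_n/\omega_{n+1}$. We allow $\nu\ne\rho$ only for the online setting. The choice of $p_{n+1}$ says exactly that

$$\|e_{n+1}\|\le\|e_n\|+\omega_{n+1}(\mathcal M_n+\epsilon_{n+1}).\tag{1}$$

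We compare $\mathcal M$ with the error of a competitor $q=\sum_j\lambda_jq_j$, where $q_j\in\Pi$ and $\lambda_j>0$. Choose random variables $(J,U,V)$ such that $P(J=j)=\lambda_j$, the law of $U$ given $J=j$ is $q_j$, and $(U,V)$ is an optimal coupling of $q$ and $\rho$.

Let $f$ be an optimal discriminator for $\mu-\nu$. The *deficit* of a 1-Lipschitz function $g$ is

$$\delta(g)=\|\mu-\nu\|-(\mu-\nu)(g)\ge0.$$

**Proposition 1.** *Let $g_j$ be an optimal discriminator for $N(\mu-\nu)+q_j-\rho$, and let $h_j=g_j-f$. Then $N\delta(g_j)\le2W(q_j,\rho)$, and*

$$\mathcal M\le W(q,\rho)+E\big[h_J(V)-\rho(h_J)-N\delta(g_J)\big].\tag{2}$$

*Proof.* By the definition of $g_j$,

$$\|N(\mu-\nu)+q_j-\rho\|-N\|\mu-\nu\|=(q_j-\rho)(g_j)-N\delta(g_j).$$

The left side is at least $-W(q_j,\rho)$, which gives the first claim. It is also at least $\mathcal M$. Now average over $j$, and use $Eg_J(U)\le E|U-V|+Eg_J(V)$ and $Ef(V)=\rho(f)$. $\square$

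It remains to show that a discriminator with small deficit is close to $f$, up to an additive constant.

## 4 THEORETICAL ANALYSES

### 4.1 CONVERGENCE ANALYSIS

**Theorem 1.** *Let $\rho$ be $d$-dimensional and let $\Pi$ be a $k$-dimensional range with $k<d$. Suppose that*

$$\Phi_n\to\infty\qquad\text{and}\qquad n^{1/(d-k)}\,\omega_{n+1}/\Phi_n\to0 .$$

*Then every run satisfies $W(T_n,\rho)\le\Delta+\bar\epsilon_n+o(1)$. In particular, this holds for $\omega_n=1$ when $k\le d-2$, and for $\omega_n=1/n$ when $k\le d-1$.*

The theorem follows from two lemmas. The first says that most of the data must travel.

**Lemma 1.** *Put $c=d-k\ge1$ and $r_n=n^{-1/c}$. Let $\mu_n$ be a mixture of at most $n$ members of $\Pi$, and let $(X_n,Y_n)$ be any coupling of $\mu_n$ and $\nu$.*

*(a) If $\nu$ is $d$-dimensional and $u_n=o(r_n)$, then $P(|X_n-Y_n|\le u_n)\to0$.*

*(b) If $\nu$ is regular, then $E|X_n-Y_n|\ge r_n/C$. If also $c\ge2$, then $E|X_n-Y_n|^{-1}\le C/r_n$.*

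The second says that travelling mass determines the discriminator. Let $(X,Y)$ be an optimal coupling of $\mu$ and $\nu$. For a 1-Lipschitz $g$ and $s>0$, define

$$\eta(y)=E\big[|X-Y|-g(X)+g(Y)\,\big|\,Y=y\big],\qquad\theta_s(y)=E\big[\min(1,s/|X-Y|)\,\big|\,Y=y\big].$$

Then $\eta\ge0$ and $\nu(\eta)=\delta(g)$. Given a chart $\varphi$ and an axis-parallel cube $Q\subset[0,1]^d$, let $[h]_Q$ be the average of $h\circ\varphi$ over $Q$. Let $O_Q(h)=\big[\,|h-[h]_Q|\,\big]_Q$ be the mean oscillation.

**Lemma 2.** *Suppose that the image of Lebesgue measure under $\varphi$ is absolutely continuous with respect to $\nu$. For every cube $Q$ of side $t$ and every $s>0$,*

$$O_Q(g-f)\le C\Big(s+t\,\big[\min(1,\eta/s)+\theta_s\big]_Q\Big),$$

*where $C$ depends only on $\varphi$.*

### 4.2 COMPARISON WITH JOINT TRAINING

Applying Lemma 2 at all scales gives rates. Let $\ell_n=1$ if $k\le d-3$, and $\ell_n=\log^2(2n)$ if $k=d-2$.

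**Theorem 2.** *Let $\rho$ be regular, $k\le d-2$ and $\omega_n=1$. Every run satisfies the following for all $n$.*

*(a) With $\gamma=\frac{d-k-1}{(d-k)(d-1)}$,*

$$W(T_n,\rho)\le\Delta+\bar\epsilon_n+Cn^{-\gamma}.$$

*(b) For every $q\in\operatorname{CONV}\Pi_A$ and every $\beta\in(0,1]$,*

$$W(T_n,\rho)\le(1+C\beta)\,W(q,\rho)+\bar\epsilon_n+CA\beta^{-k}\ell_n\,n^{-1/(d-k)}.$$

Only the competitor in (b) must be nondegenerate. The algorithm may select any members of $\Pi$, and no generator needs to lie on the data manifold.

By Lemma 1(b), every mixture of $n$ generators has error at least $n^{-1/(d-k)}/C$. Taking $\beta=1$ therefore gives the following.

**Corollary 1.** *In the setting of Theorem 2, every mixture $q$ of $n$ members of $\Pi_A$, with any weights, satisfies*

$$W(T_n,\rho)\le CA\,\ell_n\,W(q,\rho)+\bar\epsilon_n.$$

The same bounds hold for a stream of targets, however quickly it varies.

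**Corollary 2.** *Let $k\le d-2$. Let $\rho_1,\rho_2,\dots$ be regular for the same charts and the same $K$. In round $n$, use $\omega_n=1$ and $p_{target}=\sum_{i\le n}\rho_i-\sum_{i<n}p_i$. Then the bounds of Theorem 2 hold for $W(T_n,\frac1n\sum_{i\le n}\rho_i)$, with $\Delta$ replaced by $\frac1n\sum_{i\le n}\Delta(\rho_i)$ and $W(q,\rho)$ replaced by $\frac1n\sum_{i\le n}W(q^{(i)},\rho_i)$, for any $q^{(i)}\in\operatorname{CONV}\Pi_A$.*

The proofs are in the appendix.

## 5 COUNTEREXAMPLES

The dimension conditions of Theorem 1 cannot be relaxed. This is so even for uniform data and for bounded connected ranges, which are the hypotheses of [IT].

**Theorem 3.** *Let $d\ge2$, let $\rho$ be uniform on $[0,1]^d$, let $Z$ be uniform on $[0,1]^k$, and put $c_0=1/12800$. In each case below there is a bounded, path-connected, $k$-dimensional range with $\Delta=0$ and the stated property.*

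*(a) If $k\ge d$, then for every choice of positive weights, the unique run with $\epsilon_n=0$ has $W(T_n,\rho)=c_0$ for all $n$.*

*(b) If $k=d-1$, then some run with $\omega_n=1$ and $\epsilon_n\to0$ has $W(T_n,\rho)\to c_0$.*

Call a weight sequence *consistent* if $W(T_n,\rho)\to\Delta$ for all $d$-dimensional data, all $k$-dimensional ranges and all runs with $\epsilon_n\to0$. Theorems 1 and 3 give Table 1.

Table 1: Consistency of incremental Wasserstein training for $d\ge2$.

| Latent dimension | Equal weights | Some choice of weights |
|---|---|---|
| $k\le d-2$ | yes | yes |
| $k=d-1$ | no | yes, $\omega_n=1/n$ |
| $k\ge d$ | no | no |

The failures can be repaired at the price of a small bias. Arjovsky & Bottou (2017) add noise to both distributions. We add it to the data alone, which raises $d$ and leaves $k$ unchanged.

**Corollary 3.** *Let $\rho$ and $k$ be arbitrary, and pad with zero coordinates so that $D\ge k+2$. Run Algorithm 1 on $\rho*N(0,\tau^2I_D)$, where $\tau>0$, with equal weights and $\epsilon_n\to0$. Then $\limsup_nW(T_n,\rho)\le\Delta(\rho)+2\tau\sqrt D$.*

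*Proof.* The noisy distribution is $D$-dimensional and lies within $\tau\sqrt D$ of $\rho$. Apply Theorem 1 and the triangle inequality. $\square$

This also covers empirical distributions and disconnected supports.

## 6 FUTURE WORK

We do not know whether the factor $\log^2n$ at $k=d-2$ can be removed for general ranges. Theorem 3(b) uses vanishing tolerances, so it leaves open whether equal weights can fail at $k=d-1$ when every step is exact. We have not optimized the dependence of the constants on $d$ and $L$.

## A MISSING PROOFS

### A.1 PROOF OF LEMMA 1

Let $R\ge1$ and $0<u\le1$. The images of $\{|z|\le R\}$ under the $n$ generators are covered by $Cn(R/u)^k$ balls of radius $u$. Let $S$ be the closed $u$-neighbourhood of these images. Since charts are bi-Lipschitz, the preimage of $S$ in any chart has volume at most

$$CnR^ku^{d-k}=CR^k(u/r_n)^c.$$

Moreover,

$$P(|X_n-Y_n|\le u)\le P(|Z|>R)+\nu(S).$$

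(a) Fix $R$ and take $u=u_n$. Finitely many charts of $M$ cover all but an arbitrarily small part of $\nu$. On each of them $\nu$ is absolutely continuous, so $\nu(S)\to0$. Then let $R\to\infty$.

(b) For $u\le r_n$ take $R=(r_n/u)^{1/(2k)}$. Since $P(|Z|>R)\le CR^{-2kc}$, we get

$$P(|X_n-Y_n|\le u)\le C(u/r_n)^{c-1/2}.$$

This is at most $1/2$ when $u$ is a small fixed multiple of $r_n$, which proves the first claim. For the second, insert the bound into

$$E|X_n-Y_n|^{-1}\le\frac1{r_n}+\int_0^{r_n}P(|X_n-Y_n|\le u)\,\frac{du}{u^2}.\qquad\square$$

### A.2 PROOF OF LEMMA 2

Put $h=g-f$, and regard all functions as functions on the cube through $\varphi$. Since $h$ is $C$-Lipschitz, the claim is trivial if $s\ge t$. Otherwise replace $s$ by $t/\lceil t/s\rceil\in[s/2,s]$, which increases the right side by a factor of at most two. So we may assume that $m=t/s$ is an integer.

For almost every $u$, define

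$$\Gamma_u(v)=E\big[|X-\varphi(v)|\,\big|\,Y=\varphi(u)\big].$$

Taking conditional expectations in $g(\varphi(v))\ge g(X)-|X-\varphi(v)|$ gives

$$g(v)-g(u)+\Gamma_u(v)-\Gamma_u(u)\ge-\eta(u).$$

The same argument for the optimal discriminator gives

$$\zeta(u,v):=f(v)-f(u)+\Gamma_u(v)-\Gamma_u(u)\ge0.$$

Hence $h(u)-h(v)\le\eta(u)+\zeta(u,v)$. When $|u-v|=s$, we combine this, its symmetric version and $|h(u)-h(v)|\le Cs$ to obtain

$$|h(u)-h(v)|\le C\min(s,\eta(u))+C\min(s,\eta(v))+\zeta(u,v)+\zeta(v,u).\tag{3}$$

The function $f$ cancels in $\zeta(u,v)+\zeta(v,u)$.

For vectors $w$ and $a$,

$$|w+a|+|w-a|-2|w|\le2\sqrt{|w|^2+|a|^2}-2|w|\le\min\big(2|a|,\,|a|^2/|w|\big).$$

For a coordinate vector $e$ we have $\varphi(u\pm se)=\varphi(u)\pm s\,\partial_e\varphi(u)+O(s^2)$. Therefore

$$\Gamma_u(u+se)+\Gamma_u(u-se)-2\Gamma_u(u)\le Cs\,\theta_s(u)+Cs^2.\tag{4}$$

Take a segment crossing $Q$ in direction $e$. Place points $u_0,\dots,u_{m-1}$ on it at spacing $s$, with $u_0$ at an offset in $(0,s)$ from its end. Sum (3) over consecutive pairs. The $\zeta$ terms regroup into the second differences (4) at the interior points and two end terms of size at most $Cs$. Every point of the segment is within $s$ of some $u_i$, and $ms^2\le s$. So, for almost every segment and offset, the oscillation of $h$ on the segment is at most

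$$Cs+Cs\sum_{i<m}\big(\min(1,\eta(u_i)/s)+\theta_s(u_i)\big).$$

Averaging over the offset and the segment gives the right side of the lemma.

Finally, $O_Q(h)\le E|h(u)-h(v)|$ for independent uniform points $u,v\in Q$. Changing one coordinate at a time bounds this by the sum, over the $d$ directions, of the average oscillation on segments. $\square$

### A.3 PROOF OF THEOREM 1

Put $N_n=\Phi_n/\omega_{n+1}$, so that $N_nr_n\to\infty$. Choose $s_n$ and $u_n$ with

$$N_ns_n\to\infty,\qquad s_n/u_n\to0,\qquad u_n/r_n\to0.$$

Fix $q\in\operatorname{CONV}\Pi$ and apply Proposition 1 with $\mu=T_n$, $\nu=\rho$ and $N=N_n$. Fix $j$, and write $h^{(n)}$ for the resulting $h_j$, normalized to vanish at a fixed $y_0\in M$.

By Proposition 1 and Lemma 1(a),

$$\rho\big(\min(1,\eta/s_n)\big)\le\frac{2W(q_j,\rho)}{N_ns_n}\to0,\qquad\rho(\theta_{s_n})\le P(|X_n-Y_n|\le u_n)+\frac{s_n}{u_n}\to0.$$

Both integrands lie in $[0,1]$, and volume on $M$ is absolutely continuous with respect to $\rho$. So their averages over any fixed chart of $M$ also tend to zero. Lemma 2 gives $O_{[0,1]^d}(h^{(n)})\to0$ in every such chart.

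The functions $h^{(n)}$ are 2-Lipschitz. Every locally uniform subsequential limit is therefore locally constant on $M$, and hence zero on $M$ by connectedness. By Arzelà–Ascoli, $h^{(n)}\to0$ pointwise on $M$.

Since $|h^{(n)}(y)|\le2|y-y_0|$ and $j$ takes finitely many values, dominated convergence in (2) gives $\limsup\mathcal M_n\le W(q,\rho)$. As $q$ was arbitrary, $\limsup\mathcal M_n\le\Delta$. Sum (1) and divide by $\Phi_n\to\infty$. $\square$

### A.4 PROOF OF THEOREM 2 AND COROLLARY 2

Let $\mu$ be a mixture of $n$ members of $\Pi$, let $\nu$ and $\rho$ be regular, and put $N=n$ and $r=r_n$. Suppose that the components of $q$ satisfy $q_j(B(x,t))\le At^\alpha$. For part (a) we take $\alpha=0$ and $A=1$, which is no restriction. For part (b) we take $\alpha=k$.

Fix $t_*\in[r,1]$. In the sums below, $t$ runs over the numbers $2^{-i}$ in $[t_*,1]$. We claim that

$$\mathcal M\le(1+C\beta)W(q,\rho)+Ct_*+\frac{CA\beta^{-\alpha}H^2}{nr},\qquad H=\sum_tt^{1-(d-\alpha)/2}.\tag{5}$$

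**Chaining.** Assign $V$ to the first chart whose image contains it. Let $Q_t(V)$ be its dyadic cube of side $t$ in that chart, and let $Q^a$ be the full cube of chart $a$. Put $S=\max(t_*,\beta|U-V|)$. Every 2-Lipschitz $h$ satisfies

$$h(V)-\rho(h)\le CS+C\sum_{S\le t<1}O_{Q_t(V)}(h)+C\sum_aO_{Q^a}(h).\tag{6}$$

This is immediate if $S>1$, because $\rho$ has bounded support. Otherwise, $h(V)$ is within $CS$ of its average over the smallest cube $Q_t(V)$ with $t\ge S$. The averages over a cube $Q$ and one of its children differ by at most $2^dO_Q(h)$. For overlapping charts, integration over the overlap gives

$$\big|[h]_{Q^a}-[h]_{Q^b}\big|\le C\big(O_{Q^a}(h)+O_{Q^b}(h)\big).$$

Since the overlap graph is connected and $\rho\le K\sum_b\sigma_b$, it follows that $|[h]_{Q^a}-\rho(h)|\le C\sum_bO_{Q^b}(h)$. This proves (6).

For a dyadic cube $Q$ of side $t<1$ in any chart, put

$$m_j(Q)=P\big(Q_t(V)=Q,\ \beta|U-V|\le t\ \big|\ J=j\big),$$

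and put $m_j(Q^a)=1$. The event above confines $V$ to a ball of radius $Ct$ and $U$ to a ball of radius $Ct/\beta$. Thus, for all $t$ including $t=1$,

$$m_j(Q)\le CA\beta^{-\alpha}t^\alpha,\qquad\sum_j\lambda_jm_j(Q)\le Ct^d.\tag{7}$$

**Summing the scales.** Let $\eta_j$ be the function $\eta$ associated with $g_j$, and let $\kappa(y)=E[|X-Y|^{-1}\mid Y=y]$. Then $\theta_s\le s\kappa$. Summing over the cubes of side $t$ in all charts, regularity of $\nu$ and Lemma 1(b) give

$$\sum_Q[\eta_j]_Q\le Ct^{-d}\delta(g_j),\qquad\sum_Q[\kappa]_Q\le Ct^{-d}/r.\tag{8}$$

Apply Lemma 2 to the cubes of side $t$ with $s=s_t:=s_1t^{-(d-\alpha)/2}$, where $s_1>0$ is chosen below. By (6),

$$E[h_J(V)-\rho(h_J)]\le C\,ES+C\sum_t\sum_{j,Q}\lambda_jm_j(Q)\Big(\frac t{s_t}[\eta_j]_Q+s_t\big(1+t[\kappa]_Q\big)\Big).$$

Use the first bound in (7) on the $\eta_j$ terms and the second bound on the other terms. By (8) and $t\ge r$, the last display is at most

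$$C\,ES+\frac{C_1A\beta^{-\alpha}H}{s_1}\,E\delta(g_J)+\frac{Cs_1H}r,$$

for a constant $C_1$ independent of $s_1$. Choose $s_1=C_1A\beta^{-\alpha}H/n$. The middle term then cancels the deficit term in (2). Since $ES\le t_*+\beta W(q,\rho)$, this proves (5).

**Part (a).** Here $d\ge3$, so $H\le Ct_*^{1-d/2}$. Take $t_*=(nr)^{-1/(d-1)}=n^{-\gamma}$, which lies in $[r,1]$. Then $H^2/(nr)\le Ct_*$. Letting $\beta\to0$ and optimizing over $q$ gives

$$\mathcal M\le\Delta(\rho)+Cn^{-\gamma}.$$

**Part (b).** Take $t_*=r$ and recall that $n=r^{-c}$. If $c\ge3$, then $H\le Cr^{1-c/2}$. If $c=2$, then $H\le C\log(2n)$. In both cases $H^2/(nr)\le C\ell_nr$, so

$$\mathcal M\le(1+C\beta)W(q,\rho)+CA\beta^{-k}\ell_nn^{-1/c}.$$

**Summing the rounds.** The coupling $(J,U,V)$ shows that $\sum_j\lambda_jW(q_j,\rho)\le W(q,\rho)+\operatorname{diam}(\operatorname{supp}\rho)$. Hence $\|e_1\|\le W(q,\rho)+C+\epsilon_1$. Both $\gamma$ and $1/c$ are less than one, so summing (1) and dividing by $n$ proves Theorem 2.

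For Corollary 2, put $e_n=\sum_{i\le n}(p_i-\rho_i)$. Then (1) holds with the marginal cost evaluated at $\nu=\frac1n\sum_{i\le n}\rho_i$ and $\rho=\rho_{n+1}$. Both are regular, so the same bounds apply in each round with $q=q^{(n+1)}$. $\square$

### A.5 PROOF OF THEOREM 3

It suffices to treat $d=2$. Taking products with the uniform distribution on $[0,1]^{d-2}$ adds $d-2$ latent coordinates and preserves all norms, as one sees by averaging discriminators over the new coordinates. Surplus latent coordinates can be ignored.

Write points of the square as $(x,y)$. For a distribution $p$ on the square, let $a_p(y)=p([0,1]\times[0,y])-y$. A Lipschitz function of $y$ alone satisfies $(p-\rho)(g)=-\int a_pg'$. Hence

$$\Big\|\sum_i\omega_i(p_i-\rho)\Big\|\ge\int\Big|\sum_i\omega_ia_{p_i}\Big|.\tag{9}$$

Let $b(y)=\frac18\big(\frac1{40}-|y-\frac1{40}|\big)_+$, so that $\int b=c_0$. We call $p$

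- *flat* if it is uniform on a segment $[0,1]\times\{y\}$;
- *low* if $\int a_p\ge2c_0$;
- *biased* if $\int|a_p-\lambda b|\le(\lambda-1)c_0$ for some $\lambda\in[1,2]$.

Mixtures of flat distributions approximate $\rho$, so any range containing all of them has $\Delta=0$.

Suppose that $\Sigma\ge0$ vanishes outside a set of measure $1/16$. Then

$$\int|\Sigma+\omega a_p|\ge\int\Sigma+2c_0\omega\qquad\text{for every flat or low }p\text{ and }\omega>0.\tag{10}$$

This is clear for low $p$. For flat $p$ we have $\int|a_p|\ge\frac14$ and $|a_p|\le1$, so the left side is at least $\int\Sigma+\omega(\frac14-\frac2{16})$.

For a $\frac12$-Lipschitz function $a$ with $a(0)=a(1)=0$, put $F_a(y)=y+a(y)$. Let $\pi_a$ be the distribution on the square with density $1+a'(y)$. Then

$$(\pi_a-\rho)(g)=-\iint a\,\partial_yg,\qquad\|\pi_a-\rho\|=\int|a|.\tag{11}$$

#### Part (a)

The distribution $\pi_a$ is generated by the 2-Lipschitz map $(z_1,F_a^{-1}(z_2))$. Consider the distributions $\pi_{\lambda b}$ for $1\le\lambda\le2$, together with all flat or low laws of 2-Lipschitz generators into the square. Let $\Pi$ be the path component containing the flat ones.

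This component contains $\pi_b$. Indeed, $\pi_{2b}$ is low, and it stays low when its generator is interpolated linearly to $(z_1,0)$.

Suppose that the first $n\ge0$ choices equal $\pi_b$. Choosing $\pi_b$ again gives $\|e_{n+1}\|=\Phi_{n+1}c_0$. Every other choice gives strictly more, by (9)–(11) with $\Sigma=\Phi_nb$. So the exact run chooses $\pi_b$ forever.

#### Part (b)

We imitate $\pi_b$ by zigzag curves. Their horizontal errors will be absorbed in thin strips where the vertical error is large.

**Construction.** Let $\xi=10^{-6}$ and $\xi_l=\xi2^{-l/8}$. For $m\ge1$ and $0\le l\le m$, define

$$w_{m,l}=\big\lceil2^{m-l/2}/\xi\big\rceil^{-1},\qquad\chi_{m,l}(y)=\xi_l2^m\Big(\xi_lw_{m,l}-\operatorname{dist}\big(y,\,w_{m,l}(\mathbb Z+\tfrac12)\big)\Big)_+.$$

Thus $[0,1]$ is split into cells of length $w_{m,l}$, and $\chi_{m,l}$ has one identical tent in each cell. We have

$$w_{m,l}\le\xi2^{l/2-m},\qquad\tfrac12\xi^42^{l/8}\le\int\chi_{m,l}\le\xi^42^{l/8}.\tag{12}$$

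Put $S_0=0$ and $S_m=\sum_{l=0}^m\chi_{m,l}$. Since $\sum_{l\ge0}2^{-l/8}<13$,

$$\operatorname{Lip}(S_m)\le13\xi2^m,\qquad|\{S_m>0\}|\le26\xi,\qquad\int S_m\le13\xi^42^{m/8}.$$

For $i$ in the *epoch* $2^m\le i<2^{m+1}$, let

$$a_i=(1+2^{-m/2})\,b+2^{-m}(S_{m+1}-S_m).$$

This function is $\frac12$-Lipschitz and vanishes at $0$ and $1$. Its second term has $L^1$ norm at most $c_02^{-m/2}$. In particular, $a_i\to b$ in $L^1$.

Let $\Sigma_n=\sum_{i\le n}a_i$. For $n$ in epoch $m$, it is a multiple of $b$ plus a convex combination of $S_m$ and $S_{m+1}$. So there is $m'\in\{m,m+1\}$, $m'\ge1$, such that

$$\Sigma_n\ge nb+\tfrac12S_{m'},\qquad|\{\Sigma_n>0\}|\le\tfrac1{20}+52\xi<\tfrac1{16}.\tag{13}$$

Let $\phi_i$ be the van der Corput sequence, obtained by reflecting the binary digits of $i$ about the binary point. On any dyadic block $\{u2^j,\dots,(u+1)2^j-1\}$, it runs through a coset of $2^{-j}\mathbb Z/\mathbb Z$. Put $\Lambda(z)=2\operatorname{dist}(z,\mathbb Z)$. For a large integer $R$ chosen below, let $p_i$ be generated by

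$$G_i(z)=\Big(\Lambda(z+\phi_i/R),\ F_{a_i}^{-1}\big(\Lambda(Rz)\big)\Big).$$

These maps are $L$-Lipschitz with $L=4R+2$. Also $a_{p_i}=a_i$, so $p_i$ is biased.

Among the flat, low or biased laws of $L$-Lipschitz curves in the square, let $\Pi$ be the path component containing the flat ones. It contains every $p_i$. Indeed, moving $a_i$ linearly to $2b$ in the formula for $G_i$ keeps the law biased and ends at a low law. We can then interpolate the generator linearly to $(z,0)$.

**The residual norm.** For a 1-Lipschitz $g$, define

$$\mathcal E_n(g)=\iint\Sigma_n(y)\,(1+\partial_yg)\ge0,\qquad I_n(g)=\sum_{i\le n}(p_i-\pi_{a_i})(g),\qquad v(y)=\int_0^1|\partial_xg(x,y)|\,dx.$$

By (11),

$$e_n(g)=\int\Sigma_n-\mathcal E_n(g)+I_n(g).\tag{14}$$

Since $(\partial_xg)^2\le1-(\partial_yg)^2\le2(1+\partial_yg)$, (13) gives $\int v^2\chi_{m',l}\le4\mathcal E_n(g)$. By Cauchy–Schwarz and (12),

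$$\bar v_l:=\frac{\int v\,\chi_{m',l}}{\int\chi_{m',l}}\le3\xi^{-2}\,2^{-l/16}\sqrt{\mathcal E_n(g)}.\tag{15}$$

Split $\{1,\dots,n\}$ into dyadic blocks, each inside one epoch, with at most two blocks of each size $2^j$, $0\le j\le m$. Fix a block of size $2^j$. On it, $a_i$ equals a single function $a$. Let $\nu_y$ be the sum over the block of the conditional laws of $x$ given $y$ under $p_i$, minus $2^j$ times Lebesgue measure. The block contributes

$$\int\nu_y\big(g(\cdot,y)\big)\,(1+a'(y))\,dy$$

to $I_n(g)$.

Given $y$, the first coordinate under $p_i$ is uniform on the $2R$ values

$$\Lambda\big((u+\phi_i\pm F_a(y)/2)/R\big),\qquad u=0,\dots,R-1.$$

For each sign, as $i$ runs over the block and $u$ varies, the arguments of $\Lambda$ form a coset of $(R2^j)^{-1}\mathbb Z/\mathbb Z$. The error of a Riemann sum is at most its mesh times the variation of the integrand. So every Lipschitz $\psi$ satisfies

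$$|\nu_y(\psi)|\le\frac2R\int_0^1|\psi'|.$$

Also, $\nu_y$ has total variation at most $2^{j+1}$.

Take $l=m'-j$. For any $y'$ in the same cell of length $w_{m',l}$ as $y$, these two bounds give

$$|\nu_y(g(\cdot,y))|\le2^{j+1}w_{m',l}+\frac2R\,v(y').$$

Average $y'$ over the cell with density proportional to $\chi_{m',l}$, and integrate in $y$ using $1+a'\le2$. By (12), the block contributes at most $4\xi2^{-l/2}+4\bar v_l/R$ in absolute value. Summing over the blocks with (15) gives

$$|I_n(g)|\le28\xi+\frac{C_2}R\sqrt{\mathcal E_n(g)}\le30\xi+\tfrac12\mathcal E_n(g).$$

Here $C_2$ is an absolute constant, and we fix $R$ large enough for the last inequality.

Let $g_n$ be an optimal discriminator for $e_n$. From (9) and (14),

$$\int\Sigma_n\le\|e_n\|\le\int\Sigma_n+30\xi,\qquad\mathcal E_n(g_n)\le60\xi<1.\tag{16}$$

In particular, $W(T_n,\rho)=\|e_n\|/n\to c_0$.

**The sequence is a run with vanishing tolerance.** Apply (15) to $g_n$ with $l=m'$. The oscillation of $g_n(\cdot,y)$, integrated over $y$, is at most $2w_{m',m'}+\bar v_{m'}$, which tends to zero. This oscillation is 2-Lipschitz in $y$, so it tends to zero uniformly. With $\bar g_n(y)=\int g_n(x,y)\,dx$, we conclude that

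$$(p-\rho)(g_n)=-\int a_p\,\bar g_n'+o(1),\quad\text{uniformly in }p.\tag{17}$$

By (13) and (16), $\int b\,(1+\bar g_n')\le1/n$. Hence every biased $p$ satisfies

$$-\int a_p\,\bar g_n'\ge\lambda\Big(c_0-\frac1n\Big)-(\lambda-1)c_0\ge c_0-\frac2n.$$

Testing with $g_n$ gives $\|e_n+p-\rho\|\ge\|e_n\|+c_0-o(1)$, uniformly over biased $p$.

For flat or low $p$, (9), (10), (13) and (16) give

$$\|e_n+p-\rho\|\ge\|e_n\|+2c_0-30\xi\ge\|e_n\|+c_0.$$

On the other hand, (17) at time $n+1$ gives

$$\|e_{n+1}\|\le\|e_n\|+(p_{n+1}-\rho)(g_{n+1})\le\|e_n\|+\int|a_{n+1}|+o(1)=\|e_n\|+c_0+o(1).$$

Thus $p_{n+1}$ minimizes $\|e_n+p-\rho\|$ over $\Pi$ up to a tolerance that tends to zero. $\square$
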